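\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{State Estimation from a Single Reporter for Genetic Regulatory Networks with Time-Varying Delays and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which species must be measured in order to estimate the state of an $n$-gene regulatory network with Hill kinetics, positive basal transcription, time-varying delays, diffusion and Dirichlet boundary conditions. Suppose that the Hill coefficients avoid an explicit, locally finite union of hyperplanes. Then, for all values of the other parameters, global observers with arbitrary exponential rates and linear noise gain exist if and only if every species has a directed path to a measured one. In particular, one protein determines any strongly connected network. Finitely many sampled point values near the boundary are enough. In one space dimension $2n$ point sensors suffice, whatever the gains, the delay bounds and the required rate, and this number cannot be lowered in general. The criterion is false without diffusion, and it is false for equal Hill coefficients. In the latter case the bound $2n$ remains valid when all proteins are accessible. The proof combines a blow-up argument at the boundary, Descartes' rule of signs and a Carleman estimate that tolerates time-varying delays.
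\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{enetic} regulatory networks (GRNs) are commonly modelled by differential equations for the concentrations of mRNAs and proteins, in which each transcription factor acts through a Hill function \cite{LCA}. Delays account for the duration of transcription and translation. Diffusion terms account for transport in a medium that is not well mixed \cite{Ma}.

An experiment follows only a few species, typically through fluorescent reporters, and the other concentrations have to be inferred. Han, Zhang, Wu and Wang \cite{HZWW} posed this problem for delayed GRNs with diffusion. They assumed a unique equilibrium and outputs available at every point of the domain, and they proved that a Luenberger observer converges when certain linear matrix inequalities (LMIs) are feasible. Later work treats sampled and spatially divided measurements \cite{Song}. Related observers exist for linear reaction-diffusion equations \cite{SF}, for the Gray--Scott model with sufficiently dense sensors \cite{FSM}, and for two-gene circuits \cite{Bel}. These sufficient conditions leave two basic questions open. Which species have to be measured? How many sensors are needed?

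For networks of ordinary differential equations, a set of nodes is determining for all admissible nonlinearities exactly when it meets every feedback loop \cite{FMKS}. Such a set may be large. Liu, Slotine and Barab\'asi \cite{LSB} proposed the much weaker rule that every node should have a path to a sensor. That rule is necessary for observability but is not always sufficient. Joly \cite{Joly} proved observability from one node, under additional conditions on the graph, for a residual set of vector fields. His theorem does not decide the question for a given Hill model.

For coupled parabolic equations without delay, observability from few components is known under rank conditions when the couplings do not depend on space \cite{LZ}. It is also known for cascades \cite{GT}, and for trees whose coupling coefficients have suitably different supports \cite{LM}. The error system of a GRN is of none of these types. Its graph is arbitrary, and its couplings are delayed, depend on space and time, and are supported everywhere. As for the number of sensors, two nearby points are determining for the one-dimensional Ginzburg--Landau equation \cite{Kuk}, and four for the Kuramoto--Sivashinsky equation \cite{FK}. In those results the whole unknown is measured at each point.

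This paper answers both questions for the model of \cite{HZWW}, where each gene is allowed its own Hill coefficient. Theorem~\ref{th1} gives observers of every exponential rate under a condition that involves only the graph and the Hill coefficients. Theorem~\ref{th2} deduces that, for nonresonant Hill coefficients, the path rule is necessary and sufficient for \emph{all} values of the remaining parameters. Theorem~\ref{th3} shows that the number $2n$ of sensors used in one space dimension is optimal. The network may be multistable or oscillatory.

The mechanism needs both Hill kinetics and the Dirichlet condition. At distance $y$ from the boundary, a protein concentration is of order $y$, so the slope of its Hill function is of order $y^{H_j-1}$. Inverting a diffusion operator contributes a further factor $y^2$. An error in a hidden species therefore reaches the reporter as a power of $y$, and the exponent is one plus a weighted distance in the graph. Errors that arrive with different exponents cannot cancel.

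Section II contains the model and the auxiliary lemmas. Section III constructs the observer and proves the three theorems. Section IV gives three examples, and Section V concludes.

\textbf{Notation.} We put $\langle n\rangle=\{1,\dots,n\}$ and $a^{\pm}=\max\{\pm a,0\}$. The norm $\|\cdot\|$ is the supremum over all components and all free variables. The norm and inner product of $L^2$ in space are $\|\cdot\|_2$ and $(\cdot,\cdot)$. The gradient $\nabla$ acts on the space variables. Positive constants $c$ and $C$ may change from line to line.

\section{Model description and preliminaries}

On the box $\Omega=\prod_{k=1}^l(-L_k,L_k)$, consider
\begin{equation}\label{grn}
\begin{aligned}
\partial_t m_i&=\sum_{k=1}^l D_{ik}\partial_{x_k}^2m_i-a_im_i+\sum_{j=1}^n w_{ij}\,g_j\big(p_j(t-\sigma(t),x)\big)+q_i,\\
\partial_t p_i&=\sum_{k=1}^l D^*_{ik}\partial_{x_k}^2p_i-c_ip_i+b_im_i(t-\tau(t),x),\qquad i\in\langle n\rangle,
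\end{aligned}
\end{equation}
with $m_i=p_i=0$ on $\partial\Omega$. Here $m_i$ and $p_i$ are the mRNA and protein concentrations of gene $i$. The constants $D_{ik},D^*_{ik},a_i,b_i,c_i$ are positive, the weights $w_{ij}$ are real, and
$$g_j(s)=\frac{s^{H_j}}{1+s^{H_j}},\qquad H_j\ge1 .$$

\begin{assumption}\label{a1}
For each $i$, we have $q_i>0$ and $q_i\ge\sum_j w_{ij}^-$.
\end{assumption}

\begin{assumption}\label{a2}
The delays $\tau,\sigma:\R\to[0,d]$ are Lipschitz with constant $\mu$. The numbers $d,\mu>0$ are fixed but arbitrary.
\end{assumption}

Both assumptions are in force throughout. In \cite{HZWW} all $H_j$ are equal and $q_i=\sum_jw_{ij}^-$. Assumption~\ref{a1} then holds if every gene has a repressor. For a gene without repressors it asks for some positive basal transcription.

Let $V$ be the set of the $2n$ \emph{species} $m_i,p_i$. The graph of the network has the edges $m_i\to p_i$, and an edge $p_j\to m_i$ whenever $w_{ij}\neq0$. We write (\ref{grn}) as
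\begin{equation}\label{sys}
(\partial_t-\mathcal D_v+a_v)u_v=q_v+\sum_{z\to v}w_{vz}\,g_z\big(u_z(\theta_z(t),x)\big),\qquad v\in V,
\end{equation}
where $\mathcal D_v=\sum_kD_{vk}\partial_{x_k}^2$ and all $w_{vz}$ are nonzero. For $z=m_j$ we set $g_z(s)=s$, $h_z=1$ and $\theta_z(t)=t-\tau(t)$. For $z=p_j$ we set $g_z=g_j$, $h_z=H_j$ and $\theta_z(t)=t-\sigma(t)$. Each $\theta_z$ is Lipschitz and maps $\R$ onto $\R$, but it need not be monotone.

Fix constants $R_v$, as large as desired, with $a_iR_{m_i}>q_i+\sum_jw_{ij}^+$ and $c_iR_{p_i}>b_iR_{m_i}$. Let $\mathcal B$ be the set of continuous histories $\phi:[-d,0]\times\overline\Omega\to\R^V$ that vanish on $\partial\Omega$ and satisfy $0\le\phi_v\le R_v$. Solutions are understood in the sense of Duhamel's formula, and $u[t]$ denotes the history $(s,x)\mapsto u(t+s,x)$. The nonlinearities are globally Lipschitz. Hence each $\phi\in\mathcal B$ generates a unique solution, and the maximum principle gives $u[t]\in\mathcal B$ for all $t\geq 0$.

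An \emph{output} is a prescribed family of values $u_v(t,x)$, each corrupted by additive noise. Let $\omega(t)$ be the supremum of the absolute noise up to time $t$.

\begin{definition}
Let $\gamma>0$. A \emph{$\gamma$-observer} is a rule that forms $\hat u(t)$ from a guess $\hat\phi\in\mathcal B$ and from the delays and outputs up to time $t$, such that
\begin{equation}\label{iss}
\|\hat u(t)-u(t)\|\le C\big(\e^{-\gamma t}\|\hat\phi-u[0]\|+\omega(t)\big),\qquad t\ge0 .
\end{equation}
The constant $C$ must not depend on $u[0]\in\mathcal B$, on $\hat\phi$, on the delays or on the noise.
\end{definition}

Give the edge $z\to v$ the length $h_z+1$. Let $\dist(v,r)\in[0,\infty]$ be the length of a shortest directed path from $v$ to $r$.

\begin{definition}
A set $S\subset V$ is \emph{separating} if there are offsets $\nu_r^0\ge0$, $r\in S$, for which the $2n$ numbers
$$\nu_v=\min_{r\in S}\big(\nu_r^0+\dist(v,r)\big),\qquad v\in V,$$
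are finite and pairwise distinct. The Hill coefficients are \emph{nonresonant} if $\sum_j\epsilon_jH_j\notin\mathbb Z$ for every nonzero $\epsilon\in\{-1,0,1\}^n$.
\end{definition}

Nonresonant coefficients form a relatively open subset of full measure in $[1,\infty)^n$. For a separating set, every edge $z\to v$ satisfies
\begin{equation}\label{tight}
h_z+1+\nu_v-\nu_z\ge0 .
\end{equation}
We call the edge \emph{tight} if equality holds. At most one tight edge leaves each species, because the $\nu_v$ are distinct. If $z\notin S$, the first edge of a path realizing $\nu_z$ is tight. Since $\nu$ decreases along tight edges, they form a forest whose roots belong to $S$. Let $\mathcal T_v$ consist of $v$ and all species that reach $v$ along tight edges. For $r\in S$, put $K_r=|\mathcal T_r|$ if $r$ is a root, and $K_r=0$ otherwise. Then
$$\sum_{r\in S}K_r=2n .$$

We use the coordinates $x=(y,x')$, where $y=x_1+L_1$ is the depth below one face of $\Omega$. Put $y_0=\min\{L_1,1/2\}$. Let $\Gamma$ be any open ball of radius at most $1$ whose closure lies in $\prod_{k\ge2}(-L_k,L_k)$, and let $\delta(x')$ be the Euclidean distance from $x'\in\Gamma$ to $\partial\Gamma$. If $l=1$, then $\Gamma$ is a single point and $\delta=1$. Our outputs are
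\begin{equation}\label{out}
u_r(s_i,j\varepsilon,x')+\text{noise},\qquad r\in S,\quad j\in\langle K_r\rangle,\quad x'\in\Gamma_0 .
\end{equation}
Here $0<\varepsilon\le y_0/(2n)$, the set $\Gamma_0\subset\Gamma$ is finite, and $0=s_0<s_1<\cdots\to\infty$ are the sampling instants. For $l=1$ there are exactly $2n$ point sensors.

If $u$ and $\tilde u$ solve (\ref{sys}) with the same delays, then $E=u-\tilde u$ satisfies the Dirichlet problem for
\begin{equation}\label{err}
(\partial_t-\mathcal D_v+a_v)E_v=\sum_{z\to v}B_{vz}(t,x)E_z(\theta_z(t),x),
\end{equation}
where
$$B_{vz}(t,x)=w_{vz}\int_0^1g_z'\big((\lambda u_z+(1-\lambda)\tilde u_z)(\theta_z(t),x)\big)\,\mathrm d\lambda .$$
Put $\Lambda=\max_v\sum_{z\to v}|w_{vz}|\sup_{s\ge0}g_z'(s)$. Gronwall's inequality gives
\begin{equation}\label{grow}
\|E[t]\|\le\e^{\Lambda(t-s)}\|E[s]\|,\qquad t\ge s .
\end{equation}

A solution of (\ref{sys}) is \emph{complete} if it is defined for all $t\in\R$ and all its histories lie in $\mathcal B$. For $\kappa>0$, let $\mathcal E_\kappa$ be the class of solutions $E$ of (\ref{err}) on $\R\times\overline\Omega$ with $\|E(t)\|\le\e^{\kappa|t|}$, whose coefficients come from some admissible delays and some complete solutions $u,\tilde u$. We do not require that $E=u-\tilde u$, and $u=\tilde u$ is allowed.

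The first three lemmas are classical.

\begin{lemma}[Interior Estimate {\cite[Chs.~II, IV]{LSU}}]\label{reg}
Let $Z$ and $f=(\partial_t-\mathcal D_v)Z$ be bounded on an open subset of $\R^{1+l}$. On each compact subset, $Z$ and $\nabla Z$ have H\"older norms at most $C(\|Z\|+\|f\|)$. The constant is unchanged when both sets are translated.
\end{lemma}

By odd reflection in the faces, Lemma~\ref{reg} applies to our solutions up to $\partial\Omega$.

\begin{lemma}[Descartes' Rule {\cite[Part V]{PS}}]\label{desc}
A nontrivial real linear combination of $K$ distinct real powers of $\eta$ has at most $K-1$ zeros in $(0,\infty)$.
\end{lemma}

\begin{lemma}[Keldysh's Theorem {\cite[Ch.~V, \S10]{GK}}]\label{kel}
Let $A$ be a positive self-adjoint operator whose inverse lies in a Schatten class of finite order, and let $B$ be bounded. Then the root vectors of $A+B$ are complete. In particular, $A+B$ has an eigenvalue.
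\end{lemma}

\begin{lemma}[Separating Sets]\label{sep}
The set $S$ is separating in each of the following cases.
\begin{enumerate}
\item[(a)] The Hill coefficients are nonresonant, and every species has a path to $S$.
\item[(b)] $S$ is the set of all proteins.
\item[(c)] The graph is a single directed cycle, and $S$ consists of one species.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We first show that $\dist(v,r)=\dist(v',r)<\infty$ implies $v=v'$. Take shortest paths from $v$ and from $v'$ to $r$. The length of such a path is an integer plus $\sum_{j\in J}H_j$, where $J$ indexes the proteins at which one of its edges begins. By nonresonance, both paths have the same set $J$.

If $J$ is empty, each path is trivial or is the edge $m_i\to p_i=r$, and the length decides which. If $J$ is not empty, the first protein on each path is the unique $p_j$, $j\in J$, that is farthest from $r$. Hence $v,v'\in\{p_j,m_j\}$. A shortest path starting with $m_j\to p_j$ has length $\dist(p_j,r)+2$, so again $v=v'$.

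It remains to choose the offsets so that $\nu_r^0+\dist(v,r)\ne\nu_{r'}^0+\dist(v',r')$ whenever $r\ne r'$ and both sides are finite. This excludes only finitely many hyperplanes.

(b) Take distinct offsets in $[0,1)$. Every edge has length at least $2$, so $\nu_{p_i}=\nu_{p_i}^0$ and $\nu_{m_i}=\nu^0_{p_i}+2$. In this case $K_{p_i}=2$.

(c) All species lie on one shortest path to the measured species.
\end{IEEEproof}

\begin{lemma}[Compactness and Boundary Behaviour]\label{comp}
\begin{enumerate}
\item[(a)] For each $k$, let $E^k$ solve (\ref{err}) with coefficients given by admissible delays and by solutions $u^k,\tilde u^k$ with histories in $\mathcal B$. Suppose that their time intervals exhaust $\R$ and that $\|E^k(t)\|\le\e^{\kappa|t|}$. Then a subsequence converges, locally uniformly on $\R\times\overline\Omega$, to an element of $\mathcal E_\kappa$.
\item[(b)] Every complete solution satisfies $u_v\ge c\psi$, where $\psi(x)=\prod_k\cos\frac{\pi x_k}{2L_k}$.
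\item[(c)] If $u,\tilde u$ are complete, then on $\R\times[0,y_0]\times\overline\Gamma$,
$$B_{vz}=y^{h_z-1}\beta_{vz},\qquad c\le|\beta_{vz}|\le C .$$
The constants and a modulus of continuity of $\beta_{vz}$ can be chosen independently of $u$, $\tilde u$ and the delays.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By Lemma~\ref{reg}, Assumption~\ref{a2} and the Arzel\`a--Ascoli theorem, the delays and $u^k,\tilde u^k,E^k$ converge locally uniformly along a subsequence. Since $g_z'$ is continuous on $[0,\infty)$, we can pass to the limit in Duhamel's formula.

(b) The right-hand side of (\ref{sys}) for $m_i$ is at least $q_i(1-\max_jg_j(R_{p_j}))\ge c\psi$. The function $\psi$ is a Dirichlet eigenfunction of every $\mathcal D_v$. Duhamel's formula on $[t-1,t]$ gives first $m_i\ge c\psi$ for all $t$, and then $p_i\ge c\psi$.

(c) On the set in question, $u_z/y=\int_0^1\partial_yu_z(t,\lambda y,x')\,\mathrm d\lambda$. By Lemma~\ref{reg}, this function is bounded and has a uniform modulus of continuity. By (b), it is bounded below by a positive constant. The same is therefore true of
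$$\alpha_\lambda(t,x)=y^{-1}(\lambda u_z+(1-\lambda)\tilde u_z)(\theta_z(t),x),\qquad 0\le\lambda\le1 .$$
Now $g_z'(s)=s^{h_z-1}\bar g_z(s)$, where $\bar g_z$ is continuous and positive on $[0,\infty)$. So $\beta_{vz}=w_{vz}\int_0^1\alpha_\lambda^{h_z-1}\bar g_z(y\alpha_\lambda)\,\mathrm d\lambda$ has the stated properties.
\end{IEEEproof}

We next need unique continuation for (\ref{err}); for equations without delay see \cite{SS}. Composition with $\theta_z$ need not be bounded on $L^2(\R)$. We therefore use a time-independent weight and the norm
$$\|f\|_*=\operatorname*{ess\,sup}_{t\in\R}\e^{-\kappa|t|}\|f(t)\|_2 .$$
The proof of the following estimate adapts the convexity computation of \cite{EKPV}.

\begin{lemma}[Carleman Estimate]\label{carl}
Let $\xi\in\R^l$ be a unit vector and let $\varrho,\kappa>0$. There are $\lambda,s_*>0$ and an open ball $O$ centred at $0$ with the following property. Put
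$$\varphi(x)=\xi\cdot x+\tfrac\lambda2(\xi\cdot x)^2-|x|^2/\varrho .$$
Let $Z$ be continuous on $\R\times\R^l$ and vanish for $x$ outside a compact subset of $O$. Suppose that $Z$ and $(\partial_t-\mathcal D_v)Z$ are bounded by $C\e^{\kappa|t|}$, where $v\in V$. Then
\begin{equation}\label{ce}
\|\e^{s\varphi}Z\|_*\le3s^{-3/2}\|\e^{s\varphi}(\partial_t-\mathcal D_v)Z\|_*,\qquad s\ge s_* .
\end{equation}
\end{lemma}

\begin{IEEEproof}
After mollifying in $(t,x)$, we may assume that $Z$ is smooth and that each of its derivatives is $O(\e^{\kappa|t|})$. Let $D=\operatorname{diag}(D_{v1},\dots,D_{vl})$, $X=D\nabla\varphi$ and $Q=X\cdot\nabla\varphi$. Put $Y=\e^{s\varphi}Z$ and $f=\e^{s\varphi}(\partial_t-\mathcal D_v)Z$. Then $\partial_tY=\mathsf SY+\mathsf AY+f$, where
$$\mathsf S=\mathcal D_v+s^2Q,\qquad \mathsf A=-2sX\cdot\nabla-s\operatorname{div}X$$
are symmetric and antisymmetric, respectively. The Hessian $\varphi''=\lambda\xi\xi^T-(2/\varrho)I$ is constant, and integration by parts gives
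$$2(\mathsf SY,\mathsf AY)=4s\int\varphi''(D\nabla Y,D\nabla Y)\,\mathrm dx+4s^3\int\varphi''(X,X)Y^2\,\mathrm dx .$$
Let $C_0=2\max_kD_{vk}/\varrho$. Using $\int D\nabla Y\cdot\nabla Y=s^2\int QY^2-(\mathsf SY,Y)$, we obtain
$$2(\mathsf SY,\mathsf AY)\ge4s^3\int\big[\lambda(\xi\cdot X)^2-2C_0Q\big]Y^2\,\mathrm dx+4sC_0(\mathsf SY,Y).$$
At $x=0$ we have $\xi\cdot X=Q=\xi\cdot D\xi>0$. Choose $\lambda$, and then $O$, so that the bracket is at least $1$ on $O$ for every $v$. For large $s$, it follows that $2(\mathsf SY,\mathsf AY)\ge2s^3\|Y\|_2^2-\|\mathsf SY\|_2^2$. Hence
$$\frac{\mathrm d}{\mathrm dt}(\mathsf SY,Y)=2(\mathsf SY,\mathsf SY+\mathsf AY+f)\ge2s^3\|Y\|_2^2-\|f\|_2^2 .$$
The function $P=\|Y\|_2^2$ satisfies $P'=2(\mathsf SY,Y)+2(f,Y)$. With $k=2s^{3/2}$, we get
$$-P''+k^2P\le2\|f\|_2^2-2(f,Y)' .$$
Take $s$ so large that $k\ge4\kappa$. Multiply by $\e^{-k|t-t_0|}/(2k)$ and integrate by parts over $\R$. This gives
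$$P(t_0)\le\int_\R\e^{-k|t-t_0|}\big(k^{-1}\|f\|_2^2+\|f\|_2\|Y\|_2\big)\,\mathrm dt .$$
Since $\e^{2\kappa|t|}\le\e^{2\kappa|t_0|}\e^{k|t-t_0|/2}$, we conclude that $\|Y\|_*^2\le4k^{-2}\|f\|_*^2+4k^{-1}\|f\|_*\|Y\|_*$. Thus $\|Y\|_*\le5k^{-1}\|f\|_*$, which implies (\ref{ce}).
\end{IEEEproof}

\begin{lemma}[Unique Continuation]\label{ucp}
If $E\in\mathcal E_\kappa$ and $\partial_yE_v=0$ on $\R\times\{0\}\times\Gamma$ for every $v\in V$, then $E=0$.
\end{lemma}

\begin{IEEEproof}
Extend $E$ and the $B_{vz}$ by zero to the connected open set $\Omega'=\Omega\cup((-1,0]\times\Gamma)$. Both $E$ and $\nabla E$ remain continuous, so (\ref{err}) holds in $\R\times\Omega'$ in the sense of distributions. By Lemma~\ref{reg}, $|\nabla E|\le C\e^{\kappa|t|}$.

Let $\Omega_0$ be the largest open subset of $\Omega'$ on which $E(t,\cdot)=0$ for all $t$. It is not empty. Suppose that $\Omega_0\ne\Omega'$. Then some open ball $U\subset\Omega_0$ has a boundary point in $\Omega'\setminus\Omega_0$. Move this point to the origin, so that $U=\{\xi\cdot x>|x|^2/(2\varrho)\}$ with $|\xi|=1$. Take $\varphi$ and $O$ from Lemma~\ref{carl}. After shrinking $O$, we have $O\subset\Omega'$ and
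$$\varphi(x)\le\frac{|x|^2}{2\varrho}+\frac{\lambda|x|^4}{8\varrho^2}-\frac{|x|^2}{\varrho}\le-\frac{|x|^2}{4\varrho},\qquad x\in O\setminus U .$$
Let $\chi\in C_c^\infty(O)$ equal $1$ near $0$. The commutator $[\mathcal D_v,\chi]E_v$ is supported where $\varphi\le-c_0$, for some $c_0>0$. A delay increases $\|\cdot\|_*$ by a factor of at most $\e^{\kappa d}$. Applying (\ref{ce}) to each $\chi E_v$, we find
$$\sum_v\|\e^{s\varphi}\chi E_v\|_*\le Cs^{-3/2}\Big(\sum_v\|\e^{s\varphi}\chi E_v\|_*+\e^{-c_0s}\Big).$$
For large $s$ the sum on the right is absorbed. Letting $s\to\infty$ gives $\chi E=0$ wherever $\varphi>-c_0$. Hence $0\in\Omega_0$, which is a contradiction.
\end{IEEEproof}

The last lemma will give the lower bounds. We identify a function of $x$ with a constant history.

\begin{lemma}[Invisible Modes]\label{lin}
Let $\tau=\sigma=0$. System (\ref{sys}) has an equilibrium $u^*$ with $c\psi\le u_v^*<R_v$. Let $\mathcal L$ be the linearization at $u^*$. Suppose that an output admits a $\gamma$-observer, that $u^*+\alpha\Phi\in\mathcal B$ for all small $\alpha>0$, and that the noise-free output of $\e^{t\mathcal L}\Phi$ is zero. Then $\|\e^{t\mathcal L}\Phi\|\le C\e^{-\gamma t}\|\Phi\|$.
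\end{lemma}

\begin{IEEEproof}
Let $F_v(u)$ be the right-hand side of (\ref{sys}). The map $u\mapsto((a_v-\mathcal D_v)^{-1}F_v(u))_v$ is continuous and compact on $\{0\le u_v\le R_v\}\subset C(\overline\Omega,\R^V)$, and its components take values in $[0,R_v)$. Schauder's theorem gives $u^*$, and Lemma~\ref{comp}(b) gives the lower bound.

Let $u^\alpha$ be the solution starting from $u^*+\alpha\Phi$. The quotient $(u^\alpha-u^*)/\alpha$ solves (\ref{err}). By (\ref{grow}), the coefficients tend to $w_{vz}g_z'(u_z^*)$, uniformly on bounded time intervals. By Gronwall's inequality, the quotient tends to $\e^{t\mathcal L}\Phi$ in the same sense.

Run the observer with the guess $u^*$ and the exact output of $u^*$. By (\ref{iss}), it returns $\hat u=u^*$. On $[0,t]$, the same data are also an output of $u^\alpha$ with noise $o(\alpha)$. Therefore $\|u^\alpha(t)-u^*\|\le C\alpha\e^{-\gamma t}\|\Phi\|+o(\alpha)$. Divide by $\alpha$ and let $\alpha\to0$.
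\end{IEEEproof}

\section{Observer design}

We use an observer of moving-horizon type, with a horizon $T>0$ and a gain $M>0$. Deriving the stability of such observers from a detectability inequality is standard \cite{RRM,Mul}. The main work is to prove the inequality.

Let $\mathcal Y_i$ be the vector of outputs (\ref{out}) taken during $[iT,(i+1)T]$. Let $\mathcal O_i(\phi)$ be the corresponding noise-free vector for the solution that has history $\phi$ at time $iT$. Start from $\hat\phi_0=\hat\phi$ and repeat the following steps for $i=0,1,\dots$
\begin{enumerate}
\item On $[iT,(i+1)T)$, let $\hat u$ be the solution of (\ref{sys}) with history $\hat\phi_i$ at time $iT$.
\item At time $(i+1)T$, choose $\phi_i^*\in\mathcal B$ with $J_i(\phi_i^*)\le2\inf_{\mathcal B}J_i$, where
\begin{equation}\label{cost}
J_i(\phi)=\tfrac13\e^{-\gamma T}\|\phi-\hat\phi_i\|+M\|\mathcal Y_i-\mathcal O_i(\phi)\| .
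\end{equation}
\item Let $\hat\phi_{i+1}$ be the history at time $(i+1)T$ of the solution that has history $\phi_i^*$ at time $iT$.
\end{enumerate}
The second step is always possible. Indeed, if the infimum is zero, then by continuity it is attained at $\hat\phi_i$.

\begin{theorem}\label{th1}
Let $S$ be separating and let $\gamma>0$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, there exist a finite set $\Gamma_0\subset\Gamma$ and numbers $\Delta,T,M>0$ with the following property. Whenever $s_{i+1}-s_i\le\Delta$ for all $i$, the scheme above is a $\gamma$-observer for GRN (\ref{grn}) with the outputs (\ref{out}). For $l=1$, it uses exactly $2n$ point sensors.
\end{theorem}

\begin{IEEEproof}
Put $\kappa=2\gamma+\Lambda+1$ and $N=2+\max_v\nu_v$. Call $E\in\mathcal E_\kappa$ \emph{$\varepsilon$-invisible} if
$$E_r(t,j\varepsilon,x')=0\qquad\text{for all } t\in\R,\ r\in S,\ j\in\langle K_r\rangle,\ x'\in\Gamma .$$

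\emph{Step 1: Every component of an invisible error is flat at the boundary.}
We claim that there is $C$, independent of $\varepsilon\in(0,y_0/(2n)]$, such that every $\varepsilon$-invisible $E$ satisfies
\begin{equation}\label{flat}
\delta(x')^N|E_v(t,y,x')|\le C\e^{\kappa|t|}(y+\varepsilon)^{N-\nu_v}\qquad\text{on }\R\times[0,y_0]\times\Gamma,\quad v\in V .
\end{equation}
For each $E$ and $\varepsilon$, the best constant in (\ref{flat}) is finite. Suppose that there are $\varepsilon_k$-invisible errors $E^k$ whose best constants $\Theta_k$ tend to infinity. The delays and coefficients also depend on $k$. We pass to subsequences freely.

Choose a species $v_0$ and points $(t_k,y_k,x_k')$ at which at least half of the best constant is attained. Put
$$\rho_k=y_k+\varepsilon_k\le1,\qquad\delta_k=\delta(x_k')\le1,\qquad A_k=\Theta_k\e^{\kappa|t_k|}\delta_k^{-N}.$$
Then
\begin{equation}\label{peak}
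|E^k_{v_0}(t_k,y_k,x_k')|\ge\tfrac12A_k\rho_k^{N-\nu_{v_0}} .
\end{equation}
The left-hand side is at most $\e^{\kappa|t_k|}$, so $\Theta_k/2\le(\delta_k/\rho_k)^N$. Hence $\delta_k/\rho_k\to\infty$ and $\rho_k\to0$. We may assume that $\varepsilon_k/\rho_k\to\varepsilon_\infty\in[0,1]$.

Let $r$ be the root with $v_0\in\mathcal T_r$. Because of the delays, each species has to be rescaled around its own time. We choose times $t_{k,v}$, $v\in\mathcal T_r$, such that
\begin{equation}\label{times}
t_{k,v_0}=t_k,\qquad t_{k,z}=\theta^k_z(t_{k,v})\quad\text{for every tight edge }z\to v\text{ in }\mathcal T_r .
\end{equation}
To do so, follow the path from $v_0$ to $r$ and use the surjectivity of the $\theta_z^k$. The remaining times are then determined by (\ref{times}). All of them satisfy $|t_{k,v}-t_k|\le4nd$. By the definition of $\Theta_k$, for every $z\in V$,
\begin{equation}\label{loc}
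|E_z^k(t,y,x')|\le CA_k(y+\varepsilon_k)^{N-\nu_z}
\end{equation}
whenever $|t-t_k|\le(4n+1)d+1$, $0\le y\le y_0$ and $|x'-x_k'|\le\delta_k/2$.

For $v\in\mathcal T_r$, define
$$Z_v^k(s,\eta,\zeta)=\frac{E_v^k(t_{k,v}+\rho_k^2s,\ \rho_k\eta,\ x_k'+\rho_k\zeta)}{A_k\rho_k^{N-\nu_v}} .$$
By (\ref{loc}), $|Z_v^k|\le C(\eta+\varepsilon_k/\rho_k)^{N-\nu_v}$ on sets that exhaust $\R\times[0,\infty)\times\R^{l-1}$. By (\ref{err}) and Lemma~\ref{comp}(c),
\begin{equation}\label{resc}
(\partial_s-\mathcal D_v+\rho_k^2a_v)Z_v^k=\sum_{z\to v}\rho_k^{\,h_z+1+\nu_v-\nu_z}\,\eta^{h_z-1}\beta_{vz}^k\,
\frac{E_z^k\big(\theta_z^k(t_{k,v}+\rho_k^2s),\,\rho_k\eta,\,x_k'+\rho_k\zeta\big)}{A_k\rho_k^{N-\nu_z}} .
\end{equation}
Here $\mathcal D_v$ acts on $(\eta,\zeta)$, and $\beta^k_{vz}$ is evaluated at $(t_{k,v}+\rho_k^2s,\rho_k\eta,x_k'+\rho_k\zeta)$.

The quotients in (\ref{resc}) are locally bounded, uniformly in $k$, by (\ref{loc}). By (\ref{tight}), the term of each edge that is not tight therefore tends to zero. For a tight edge, the exponent of $\rho_k$ is zero. By (\ref{times}) and Assumption~\ref{a2}, its quotient equals $Z_z^k(s',\eta,\zeta)$ for some $s'$ with $|s'|\le(1+\mu)|s|$. Moreover, by Lemma~\ref{comp}(c), its coefficient $\beta^k_{vz}$ tends locally uniformly to a constant $\beta_z\ne0$.

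By odd reflection in $\eta$ and Lemma~\ref{reg}, $Z_v^k\to Z_v$ locally uniformly up to $\eta=0$. The limits satisfy
\begin{equation}\label{limb}
Z_v|_{\eta=0}=0,\qquad|Z_v|\le C(\eta+\varepsilon_\infty)^{N-\nu_v}.
\end{equation}
We show, by induction from the leaves of $\mathcal T_r$ to the root, that
\begin{equation}\label{prof}
Z_v=\sum_{o\in\mathcal T_v}X_o\,G_{vo}\,\eta^{1+\nu_o-\nu_v},
\end{equation}
with real constants $X_o$ that do not depend on $v$, and with nonzero constants $G_{vo}$.

Suppose that (\ref{prof}) holds for each $z$ joined to $v$ by a tight edge $z\to v$. These $Z_z$ do not depend on time, so the change from $s$ to $s'$ disappears in the limit. Thus (\ref{resc}) gives
$$(\partial_s-\mathcal D_v)Z_v=\sum_{z\to v\ \mathrm{tight}}\ \sum_{o\in\mathcal T_z}\beta_zX_oG_{zo}\,\eta^{\nu_o-\nu_v-1}.$$
For a leaf, the sum is empty. Each $o\in\mathcal T_v\setminus\{v\}$ occurs exactly once, and $\nu_o-\nu_v\ge2$. Put
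$$G_{vo}=-\frac{\beta_zG_{zo}}{D_{v1}(\nu_o-\nu_v)(1+\nu_o-\nu_v)}\ne0,\qquad o\in\mathcal T_z .$$
Then $Z_v-\sum_{o\in\mathcal T_v\setminus\{v\}}X_oG_{vo}\eta^{1+\nu_o-\nu_v}$ solves the homogeneous heat equation and vanishes at $\eta=0$. Its odd extension is a solution on $\R^{1+l}$ bounded by $C(1+|\eta|)^N$. Derivative estimates on expanding cylinders show that it is a polynomial. For fixed $\eta$ it is bounded in $(s,\zeta)$, so it depends on $\eta$ only. It therefore equals $X_v\eta$ for some constant $X_v$. This proves (\ref{prof}), with $G_{vv}=1$.

At the root, $Z_r$ is a combination of $K_r$ \emph{distinct} powers of $\eta$. There are two cases.
\begin{itemize}
\item If $\varepsilon_\infty>0$, invisibility gives $Z_r=0$ at the $K_r$ points $\eta=j\varepsilon_\infty$. By Lemma~\ref{desc}, all $X_o$ vanish.
\item If $\varepsilon_\infty=0$, then (\ref{limb}) gives $|Z_r|\le C\eta^{N-\nu_r}$. Every exponent in (\ref{prof}) is smaller than $N-\nu_r$. Letting $\eta\to0$ shows again that all $X_o$ vanish.
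\end{itemize}
In both cases $Z_{v_0}=0$. But (\ref{peak}) says that $|Z^k_{v_0}(0,y_k/\rho_k,0)|\ge1/2$, with $y_k/\rho_k\in[0,1]$. This contradiction proves (\ref{flat}).

\emph{Step 2: There is $\varepsilon_0\in(0,y_0/(2n)]$ such that, for $\varepsilon\le\varepsilon_0$, only $E=0$ is $\varepsilon$-invisible.}
Otherwise there are $\varepsilon_k\to0$ and nonzero $\varepsilon_k$-invisible errors $E^k$. Normalize them by $\sup_t\e^{-\kappa|t|}\|E^k(t)\|=1$, and choose $t_k$ with $\e^{-\kappa|t_k|}\|E^k(t_k)\|\ge1/2$. The admissible delays and the complete solutions are invariant under time shifts. Hence $\e^{-\kappa|t_k|}E^k(t_k+\cdot)$ belongs to $\mathcal E_\kappa$. It is $\varepsilon_k$-invisible and has norm at least $1/2$ at time $0$.

By Lemma~\ref{comp}(a), a subsequence converges to a nonzero $E\in\mathcal E_\kappa$. Since $N-\nu_v\ge2$, passing to the limit in (\ref{flat}) gives $\delta(x')^N|E_v|\le C\e^{\kappa|t|}y^2$ for every $v$. Lemma~\ref{ucp} now yields $E=0$, a contradiction.

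\emph{Step 3: An inequality on a finite window.}
Fix $\varepsilon\le\varepsilon_0$. For each integer $k\ge1$, let $\Gamma_k$ be a finite $1/k$-dense subset of $\Gamma$. We claim that, for some $k$, the choice
$$T=2k,\qquad\Delta=1/k,\qquad M=k\e^{2\Lambda k},\qquad\Gamma_0=\Gamma_k$$
has the following property. Let $E$ be the difference of two solutions that start in $\mathcal B$ and have the same admissible delays. Let $\mathcal I\subset[0,T]$ be a finite set that meets every closed subinterval of length $\Delta$. Then
\begin{equation}\label{win}
\|E[T]\|\le\tfrac13\e^{-\gamma T}\|E[0]\|+M\max|E_r(t,j\varepsilon,x')|,
\end{equation}
where the maximum is over $t\in\mathcal I$, $r\in S$, $j\in\langle K_r\rangle$ and $x'\in\Gamma_0$.

Suppose that, for every $k$, some $E^k$ violates (\ref{win}). By (\ref{grow}), $E^k[0]\ne0$ and
$$\|E^k[k]\|\ge\e^{-\Lambda k}\|E^k[2k]\|\ge\tfrac13\e^{-(2\gamma+\Lambda)k}\|E^k[0]\| .$$
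Let $t_k$ maximize $\e^{\kappa t}\|E^k[t]\|$ on $[0,k]$. The maximum is at least $\frac13\e^k\|E^k[0]\|$, and by (\ref{grow}) it is at most $\e^{(\kappa+\Lambda)t_k}\|E^k[0]\|$. Hence $t_k\to\infty$. Put
$$\bar E^k(t)=E^k(t_k+t)/\|E^k[t_k]\| .$$
Then $\|\bar E^k[0]\|=1$ and $\|\bar E^k(t)\|\le\e^{\kappa|t|}$ on $[-t_k,k]$. This follows from maximality for $t\le0$, and from (\ref{grow}) for $t\ge0$. Since (\ref{win}) fails, every sampled value of $\bar E^k$ has modulus at most
$$\frac{\|E^k[2k]\|}{M\|E^k[t_k]\|}\le\frac1k .$$
By Lemma~\ref{comp}(a), a subsequence converges locally uniformly to a nonzero element of $\mathcal E_\kappa$. The shifted samples become dense in $\R\times\Gamma$, so the limit is $\varepsilon$-invisible. This contradicts Step~2.

\emph{Step 4: Convergence of the observer.}
By shift invariance, (\ref{win}) holds on each window $[iT,(i+1)T]$. Put $e_i=\|u[iT]-\hat\phi_i\|$. Apply (\ref{win}) to the solutions with histories $u[iT]$ and $\phi_i^*$. The triangle inequality and (\ref{cost}) give
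$$e_{i+1}\le J_i(u[iT])+J_i(\phi_i^*)\le3J_i(u[iT])\le\e^{-\gamma T}e_i+3M\omega((i+1)T).$$
Iterating, and using (\ref{grow}) between the updates, we obtain
$$\|\hat u(t)-u(t)\|\le\e^{(\Lambda+\gamma)T}\e^{-\gamma t}e_0+\frac{3M\e^{\Lambda T}}{1-\e^{-\gamma T}}\,\omega(t).$$
This is (\ref{iss}).
\end{IEEEproof}

We can now say exactly which species have to be measured.

\begin{theorem}\label{th2}
Let the Hill coefficients be nonresonant, and let $S\subset V$ be nonempty. For every choice of the other parameters in (\ref{grn}), the following are equivalent.
\begin{enumerate}
\item[(a)] Every species has a directed path to $S$.
\item[(b)] For each $\gamma>0$, there is a $\gamma$-observer that uses finitely many sampled point sensors of species in $S$, and only $2n$ of them if $l=1$.
\item[(c)] For each $\gamma>0$, there is a $\gamma$-observer that uses $u_r(t,x)$ for all $r\in S$, $t\ge0$ and $x\in\Omega$.
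\end{enumerate}
In particular, if the graph is strongly connected, then (b) holds with any single species as the reporter.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{sep}(a) and Theorem~\ref{th1} show that (a) implies (b). Clearly (b) implies (c).

Assume (c), and suppose that the set $W$ of species without a path to $S$ is not empty. No edge leaves $W$. Take $u^*$ and $\mathcal L$ from Lemma~\ref{lin}. The vectors $\Phi$ whose components outside $W$ vanish form an invariant subspace for $\e^{t\mathcal L}$, and the output is zero on this subspace.

Lemma~\ref{lin} applies to each such $\Phi$ that is continuous, nonnegative and zero on $\partial\Omega$. So $\e^{t\mathcal L}\Phi$ decays faster than every exponential. By linearity, the same holds for complex $\Phi$ without any sign condition.

On the other hand, the restriction of $-\mathcal L$ to $L^2(\Omega)^W$ is a bounded perturbation of $\operatorname{diag}(a_v-\mathcal D_v)$. The inverse of the latter operator lies in every Schatten class of order greater than $l/2$. By Lemma~\ref{kel}, the restriction has an eigenfunction. By odd reflection and elliptic regularity, this eigenfunction is continuous and vanishes on $\partial\Omega$. It evolves at a fixed exponential rate, which is a contradiction.
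\end{IEEEproof}

The number of sensors is optimal as well.

\begin{theorem}\label{th3}
Let $l=1$. For every $n$ and all $H_1,\dots,H_n\ge1$, there is a GRN (\ref{grn}) in which every species has a path to $p_1$, and for which fewer than $2n$ fixed point sensors admit no $\gamma$-observer with $\gamma>17$. This holds for all positions of the sensors and all choices of the species they read, even if they record continuously in time.
\end{theorem}

\begin{IEEEproof}
Take $L_1=\pi/2$, so that $0<y<\pi$. Let all diffusion coefficients and all $b_i$ equal $1$. Put $a_1=13$, $c_1=1$ and $q_1=n$. For $j\ge2$, put $a_j=16$, $c_j=8$, $q_j=1$ and $w_{1j}=-1$. All other weights are zero.

The graph has no cycle, so the equilibrium $u^*$ is unique. It is therefore symmetric under $y\mapsto\pi-y$. The equation $\mathcal L\Phi=-17\Phi$ consists of the Dirichlet problems
$$\Phi_{m_j}''+\Phi_{m_j}=0,\qquad\Phi_{p_j}''+9\Phi_{p_j}=-\Phi_{m_j}\qquad(j\ge2),$$
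$$\Phi_{m_1}''+4\Phi_{m_1}=\sum_{j\ge2}g_j'(u^*_{p_j})\Phi_{p_j},\qquad\Phi_{p_1}''+16\Phi_{p_1}=-\Phi_{m_1}.$$
The first line has the solutions $\Phi_{m_j}=A_j\sin y$ and $\Phi_{p_j}=A_j'\sin3y-\frac18A_j\sin y$, all of which are symmetric.

Symmetric functions are orthogonal to $\sin2y$ and $\sin4y$. Hence the equation for $\Phi_{m_1}$ has a symmetric solution, to which any multiple of $\sin2y$ may be added. The result is orthogonal to $\sin4y$. So the last equation is solvable, and any multiple of $\sin4y$ may be added to its solution. The eigenspace thus has dimension $2n$.

Given fewer than $2n$ sensors, some nonzero real $\Phi$ in this eigenspace vanishes at all of them. Since $|\Phi_v|\le C\sin y=C\psi$, we have $u^*+\alpha\Phi\in\mathcal B$ for small $\alpha$. If a $\gamma$-observer exists, Lemma~\ref{lin} gives $\e^{-17t}\le C\e^{-\gamma t}$ for all $t\geq0$. Hence $\gamma\le17$.
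\end{IEEEproof}

Two remarks describe the scope of these results.

\begin{remark}
The results go beyond \cite{HZWW,Song} in the following respects.
\begin{enumerate}
\item There is no feasibility condition on the weights, the degradation rates, the diffusion coefficients or the delay bounds. The equilibrium need not be unique, and the decay rate can be prescribed.
\item For nonresonant Hill coefficients, the condition on the measured species is necessary as well as sufficient. The least number of reporters equals the number of strongly connected components that no edge leaves.
\item For the common Hill coefficient of \cite{HZWW}, Lemma~\ref{sep}(b) shows that every network can be estimated at every rate without measuring any mRNA. If $l=1$, two sensors per protein suffice, and Theorem~\ref{th3} shows that this total is optimal.
\end{enumerate}
\end{remark}

\begin{remark}
The quantities $\varepsilon_0$, $\Delta$, $T$, $M$ and, for $l\ge2$, the size of $\Gamma_0$ come from compactness arguments. We have no explicit bounds for them, and the noise gain may be very large for species far from the reporter. The cost (\ref{cost}) is not convex in general, whereas the gains in \cite{HZWW} are found by semidefinite programming. As in \cite{HZWW}, the observer knows the parameters and the delays. Assumption~\ref{a2} bounds the delay derivatives on both sides, while \cite{HZWW} uses only an upper bound.
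\end{remark}

\section{Illustrative examples}

The first example revisits \cite{HZWW}. The other two show the roles of diffusion and of the Hill coefficients.

\begin{example}
The first network in \cite{HZWW} is a ring of three repressors with $H_j=2$ and nonzero weights $w_{13},w_{21},w_{32}$. It is estimated there from four output fields on all of $\Omega$. The distances from $p_1,m_1,p_3,m_3,p_2,m_2$ to $p_1$ are $0,2,5,7,10,12$. By Theorem~\ref{th1}, finitely many point sensors of $p_1$, placed at six depths below an arbitrarily small boundary patch, give any prescribed rate. This remains true however strong the repression is. By Lemma~\ref{sep}(c), one species also suffices for rings of any length.
\end{example}

\begin{example}
Let $n=3$, $(H_1,H_2,H_3)=(2,2,3)$, $a_i=b_i=c_i=1$, $q_i=\sum_j|w_{ij}|$ and
$$[w_{ij}]=-\begin{bmatrix}0&35/31&27/31\\4/7&0&27/14\\0&5/2&0\end{bmatrix}.$$
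The graph is strongly connected. Without diffusion, the equilibria are given by $m_i=p_i=\sum_j|w_{ij}|/(1+p_j^{H_j})$. Both
$$p=(1,\,2,\,\tfrac12)\qquad\text{and}\qquad p=(1,\,\tfrac12,\,2)$$
solve these equations. Thus no convergent observer of any kind can be built from $m_1$ and $p_1$ in the well-mixed model. The same is true with diffusion and Neumann conditions, since the two states remain equilibria.

With Dirichlet conditions the outcome is different. The distances from $p_1,m_1,p_2,p_3,m_2,m_3$ to $p_1$ are $0,2,5,6,7,8$. So $\{p_1\}$ is separating, although the Hill coefficients are integers. For all positive diffusion coefficients, $p_1$ alone determines the state at any rate, and six sensors suffice if $l=1$.

The well-mixed obstruction also occurs for nonresonant coefficients near $(2,2,3)$. Keep $w_{32}$ and the values of $p_1,p_2$ in the two states, and recompute the two values of $p_3$. The four remaining weights then solve two nonsingular $2\times2$ linear systems, and they stay negative by continuity. Theorem~\ref{th2} is therefore false without diffusion.
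\end{example}

\begin{example}
Let $n\ge4$. Let gene $1$ repress, and be repressed by, each of the genes $2,\dots,n$, with no other regulation. Give the genes $2,\dots,n$ identical parameters, weights and Hill coefficients. If fewer than $n-2$ species are measured, there are two genes $i,j\ge2$ none of whose species is measured.

Take small initial data with $m_i=m_j$ and $p_i-p_j=\alpha\psi$, where $\alpha>0$. Then $m_i=m_j$ for all time, and
$$p_i-p_j=\alpha\e^{-\lambda_*t}\psi,\qquad\lambda_*=c_i+\sum_k\frac{\pi^2D^*_{ik}}{4L_k^2}.$$
Exchanging the genes $i$ and $j$ gives a second solution with the same output. Hence no $\gamma$-observer with $\gamma>\lambda_*$ exists, even with measurements on all of $\Omega$.

Arbitrary rates thus require at least $n-2$ reporters for this network. After an arbitrarily small nonresonant change of the Hill coefficients, Theorem~\ref{th2} reduces this number to one.
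\end{example}

\section{Conclusions}

For delayed GRNs with diffusion, Dirichlet conditions and nonresonant Hill coefficients, the graph alone decides whether the state can be estimated at every exponential rate. The condition is that each species has a path to a reporter. In one space dimension, $2n$ point sensors then suffice, and for some networks they are necessary. The examples show that the criterion fails for the well-mixed model and for equal Hill coefficients. It remains open to bound the noise gain explicitly, and to decide whether one reporter suffices when the Hill coefficients are equal and the other parameters are generic.

\end{document}
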